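# Sharp Rates of Relaxation for Finite-Dimensional Optimal Control Problems Driven by Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex optimal control problems in $\mathbb R^N$ whose dynamics contain an arbitrary maximal monotone operator and whose compact control set is a Lipschitz function of time and state. We determine how well the relaxed problem is approximated by ordinary controls with at most $n$ pieces (step controls, if the control set is constant). Let the vector field have linear growth. Let it and the cost integrand be locally Lipschitz in the state (and in the control, if the control set moves), and let their dependence on time be of bounded variation or Hölder with exponent greater than $\frac12$. Then the set of relaxed states is approximated at the rate $O(n^{-1/2})$, while each single relaxed state and the optimal value are approximated at the rate $o(n^{-1/2})$. Both rates are optimal, already for subgradient systems in $\mathbb R^2$ and for variational inequalities in $\mathbb R^3$.

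**Keywords:** *Maximal monotone operator, variational inequality, relaxation, Young measure, switching control, rate of convergence, uniform integrability*

**AMS subject classification:** 49J45, 49J40, 49M25, 34A60

## 1. Introduction

In this paper we study the speed of relaxation for the optimal control problem

$$\left.\begin{aligned}&J(x,u)=\int_0^bL(t,x(t),u(t))\,dt\to\inf=m\\&-\dot x(t)\in A(x(t))+f(t,x(t),u(t))\ \text{ a.e. on }T=[0,b]\\&x(0)=x_0,\quad u\text{ measurable},\quad u(t)\in U(t,x(t))\ \text{ a.e.}\end{aligned}\right\}\tag{1}$$

Here $A$ is a maximal monotone operator in $\mathbb R^N$. Papageorgiou and Papalini [13: Theorem 4] proved that the relaxation of (1) by Young measures is *admissible*: the relaxed states form the closure of the original ones, and the relaxed problem has a solution and has the value $m$. They transferred this conclusion to three other relaxations. In their theorem $D(A)$ is closed, the minimal section of $A$ is bounded on compact subsets of $D(A)$, and $U$ does not depend on $x$. Papageorgiou, Rădulescu and Repovš [14] later proved admissibility for dynamics linear in the control, for any maximal monotone $A$ with $0\in A(0)$, and for $U$ measurable in $t$ and Lipschitz in $x$.

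These theorems do not say how often a control must switch to achieve a given accuracy. We answer this question for every maximal monotone $A$ and for $U$ Lipschitz in $(t,x)$. Let $m_n$ be the value of (1) over controls with at most $n$ pieces, and let $d_n$ be the Hausdorff distance between their states and the relaxed states. If $U$ is constant, these are step controls. If $U$ moves, they are continuous on each piece, with a bound independent of $n$ on their total continuous variation. Under the Lipschitz, growth and time regularity conditions of the abstract, we prove:

- (a) $d_n=O(n^{-1/2})$, and there is a problem with $d_n\ge cn^{-1/2}$ for some $c>0$ and all $n$.
- (b) Each relaxed state is approximated, together with its cost, at the rate $o(n^{-1/2})$. In particular, $m_n-m=o(n^{-1/2})$.
- (c) For every positive sequence $\eta_n\to0$ there is an autonomous problem with $m_n-m\ge\eta_nn^{-1/2}$ for infinitely many $n$.

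The main estimate (Theorem 6) allows $f$ and $L$ to be merely measurable in $t$, at the price of an additional explicit term which tends to zero. In this form it contains [13: Theorem 4] (see Remark 2).

For smooth differential equations with finitely many modes, Sager, Bock and Diehl [16] obtained the order $n^{-1}$; see also Kirches, Manns and Ulbrich [11]. By (a) and (c), this order is lost in the presence of a convex unilateral constraint. Upper bounds of order $\frac12$ for Euler schemes were found by Donchev and Farkhi [6] for one-sided Lipschitz inclusions and by Grammel [8] for nonconvex Lipschitz inclusions. For sweeping processes, convergence of discrete approximations is proved in [5] and a Filippov-type stability theorem in [10].

The upper bound in (a) rests on two known tools: the $\frac12$-Hölder estimate for the solution map, due to Tanaka [17] and Cépa [4], and a selection theorem of Bárány and Grinberg [2]. They do not give (b). For this we show that along every uniformly integrable sequence of forcing terms with a fixed limit, the "$O$" in the Tanaka–Cépa estimate is an "$o$" (Theorem 3). To our knowledge this result, statement (b) and the lower bounds are new. The proofs borrow three classical ideas: a level set argument of Gehring's type [7], Kružkov's doubling of variables [12], and Visintin's observation [18] that convexity restricts the directions in which a weakly convergent sequence can oscillate.

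## 2. Mathematical preliminaries

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $d(\cdot,\cdot)$ for distances, and $d_H$ for the Hausdorff distance. The weak norm of an integrable vector function $g$ on $T$ is

$$\|g\|_w=\max_{t\in T}\Big|\int_0^tg(s)\,ds\Big|.$$

Our only hypothesis on the operator is the following.

**H(A)** $A:D(A)\subset\mathbb R^N\to2^{\mathbb R^N}$ is maximal monotone and $x_0\in\overline{D(A)}$.

The graph $\operatorname{Gr}A$ is closed and the values of $A$ are convex. If $\operatorname{conv}D(A)$ has interior points, then so does $D(A)$, and $A$ is bounded near each of them [3: Proposition 2.9]. By the Bénilan–Brezis theorem [3: Proposition 3.8], for every $g\in L^1(T,\mathbb R^N)$ the problem

$$-\dot x(t)\in A(x(t))+g(t)\ \text{ a.e.},\qquad x(0)=x_0\tag{2}$$

has a unique solution $x=S(g)\in W^{1,1}(T,\mathbb R^N)$. We call $a=-\dot x-g$ its *reaction*. By monotonicity, solutions $x,y$ of the inclusion with forcing terms $g,g'$ satisfy

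$$|x(t)-y(t)|\le|x(s)-y(s)|+\int_s^t|g-g'|\qquad(s\le t).\tag{3}$$

For a compact metric space $Z$, let $\mathcal R(T,Z)$ be the set of measurable maps from $T$ into the probability measures on $Z$. It is sequentially compact in the weak\* topology of $L^1(T,C(Z))^*$.

We also use the fundamental theorem on Young measures [1]. A uniformly integrable sequence $\{p_n\}\subset L^1(T,\mathbb R^N)$ has a subsequence for which there is a measurable family of probability measures $\nu_t$ on $\mathbb R^N$ with

$$\int_T\varphi(t,p_n(t))\,dt\to\int_T\int\varphi(t,v)\,\nu_t(dv)\,dt$$

for all Carathéodory functions $\varphi$ such that $|\varphi(t,v)|\le C(1+|v|)$. Closed convex hulls and linear spans of measurable multifunctions into $\mathbb R^N$ are measurable [15: Chapter 14].

The theorem of Bárány and Grinberg [2] reads as follows. If $C_0,C_1,\dots$ are subsets of the unit ball of $\mathbb R^k$ with $0\in\operatorname{conv}C_j$, then there are $c_j\in C_j$ such that $|c_0+\dots+c_j|\le2k$ for all $j$.

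Finally, we recall the rising sun lemma of F. Riesz. Let $0\le w\in L^1(T)$ and $\kappa>0$. The set

$$O_\kappa=\Big\{t\in(0,b):\int_t^sw>\kappa(s-t)\text{ for some }s\in(t,b]\Big\}$$

is open and contains almost every point of $\{w>\kappa\}$. Each component $(\alpha,\beta)$ satisfies $\int_\alpha^\beta w\ge\kappa(\beta-\alpha)$, with equality if $\alpha>0$.

## 3. Estimates for the solution map

The estimates in the first lemma are essentially known (see [3, 4, 17]). We include the proof, since its notation is needed later.

**Lemma 1.** *If hypothesis* H(A) *holds and $G>0$, then there are $c_1,c_2>0$ such that, whenever $\|g\|_1,\|g'\|_1\le G$ and $x=S(g)$,*

$$\int_s^t|\dot x|\le c_1\Big(|x(t)-x(s)|+\int_s^t(1+|g|)\Big)\qquad(s\le t),\tag{4}$$

$$\|S(g')-S(g)\|_\infty\le c_2\|g'-g\|_w^{1/2}.\tag{5}$$

**Proof.** After a translation, $0\in D(A)$. Let $E=\operatorname{span}D(A)$; the case $E=\{0\}$ is trivial. By maximality, $A(x)+E^\perp=A(x)$. Hence $A(\cdot)\cap E$ is maximal monotone in $E$, and $S(g)$ solves (2) for this operator and the projection of $g$ onto $E$. So in proving (4) we may assume that $D(A)$ contains a closed ball, with centre $\xi$ and radius $r$, on which $A$ is bounded by some $M$.

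Let $(v,a)\in\operatorname{Gr}A$ with $a\ne0$. Monotonicity at the points $v$ and $\xi+ra/|a|$ gives

$$r|a|\le\langle a,v-\xi\rangle+M(|v-\xi|+r),$$

and this is also true for $a=0$. By (3), $|x(t)-\xi|\le R:=\|S(0)-\xi\|_\infty+G$. Thus the reaction of $x$ satisfies

$$r|a|\le-\tfrac12\tfrac d{dt}|x-\xi|^2+R|g|+M(R+r)\quad\text{a.e.}$$

Since $\frac12|x(s)-\xi|^2-\frac12|x(t)-\xi|^2\le R|x(t)-x(s)|$, integration gives (4). In particular, for the original operator, velocities and reactions are bounded in $L^1$ in terms of $G$.

Now let $y=S(g')$ have the reaction $a'$, and put

$$e=y-x,\qquad p=a'-a,\qquad F(t)=\int_0^t(g-g'),\qquad z=e-F.$$

Then $z(0)=0$, $\dot z=-p$ and $\langle p,e\rangle\ge0$. Therefore

$$\tfrac12\tfrac d{dt}|z|^2=\langle p,F\rangle-\langle p,e\rangle\le|p|\,\|g'-g\|_w.\tag{6}$$

Integrating, and using $\|F\|_\infty=\|g'-g\|_w\le2G$, we obtain (5). ∎

In [13] the velocities are dominated by one integrable function, because of the assumption on the minimal section of $A$. The next result replaces this bound.

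**Proposition 2.** *If hypothesis* H(A) *holds and $\mathcal G\subset L^1(T,\mathbb R^N)$ is uniformly integrable, then $\{\dot x:x\in S(\mathcal G)\}$ is uniformly integrable.*

**Proof.** Let $g\in\mathcal G$, $x=S(g)$, $\gamma=1+|g|$ and $w=|\dot x|+\gamma$. The reaction satisfies $|a|\le w$. By (4) there are $c,C$ independent of $g$ such that $\|w\|_1\le C$ and

$$\int_s^tw\le c\Big(|x(t)-x(s)|+\int_s^t\gamma\Big).\tag{7}$$

Let $I=(\alpha,\beta)$ be a component of $O_\kappa$ with $\alpha>0$. Since $\alpha\notin O_\kappa$, the set $\{w\le\kappa\}$ has positive measure in every interval $(\alpha,s)$. The closedness of $\operatorname{Gr}A$ then gives $a_*\in A(x(\alpha))$ with $|a_*|\le\kappa$. The constant $x(\alpha)$ solves the inclusion with forcing term $-a_*$. So by (3) the function $\Delta(t)=|x(t)-x(\alpha)|$ satisfies

$$\dot\Delta\le\min\{|\dot x|,\kappa+|g|\}\quad\text{a.e.}$$

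Where $w\le\frac\kappa{2c}$, we have $\dot\Delta+\gamma\le\frac\kappa{2c}$. Elsewhere we use $\dot\Delta+\gamma\le3\kappa+2\gamma\chi_{\{\gamma>\kappa\}}$. By (7),

$$\kappa|I|=\int_Iw\le c\int_I(\dot\Delta+\gamma)\le\frac\kappa2|I|+3c\kappa\Big|I\cap\Big\{w>\frac\kappa{2c}\Big\}\Big|+2c\int_{I\cap\{\gamma>\kappa\}}\gamma.$$

The term $\frac\kappa2|I|$ can be absorbed on the left.

If there is a component $(0,\beta)$, then $\beta\le C/\kappa$. By (3) and (7),

$$\int_0^\beta w\le c\Big(|S(0)(\beta)-x_0|+2\int_0^\beta\gamma\Big),$$

which tends to zero as $\kappa\to\infty$, uniformly in $g$. Summing over all components, we get

$$\int_{\{w>\kappa\}}w\le6c\kappa\Big|\Big\{w>\frac\kappa{2c}\Big\}\Big|+\eta(\kappa),$$

where $\eta$ is nonincreasing, independent of $g$, and tends to zero at infinity. Divide by $\kappa$ and integrate over $(\Lambda,\Lambda^2)$, where $\Lambda>1$. This yields

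$$\int_{\{w>\Lambda^2\}}w\le\frac{12c^2C}{\log\Lambda}+\eta(\Lambda),$$

and the proposition follows. ∎

Estimate (5) discards the dissipation $\langle p,e\rangle$ in (6). We now show that, when $g$ is fixed, the dissipation compensates the term $\langle p,F\rangle$ to leading order.

**Theorem 3.** *If hypothesis* H(A) *holds, $g\in L^1(T,\mathbb R^N)$, $\{g_n\}$ is uniformly integrable, and $\|g_n-g\|_w\le h_n$ with $0<h_n\to0$, then*

$$\|S(g_n)-S(g)\|_\infty=o(h_n^{1/2}).$$

**Proof.** Let $x=S(g)$ and $y_n=S(g_n)$ have the reactions $a$ and $a_n$. Define $e_n,p_n,F_n,z_n$ as in the proof of Lemma 1. It suffices to show that every subsequence has a further subsequence along which $\|z_n\|_\infty^2/h_n\to0$.

By (5), $e_n\to0$ and $z_n\to0$ uniformly. By Proposition 2, $\{p_n\}$ is uniformly integrable, so we may assume that it generates a Young measure $\nu_t$. Put

$$K(t)=\overline{\operatorname{conv}}\operatorname{supp}\nu_t,\qquad V(t)=\operatorname{span}K(t),$$

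and let $\Pi_t$ be the orthogonal projection onto $V(t)$.

**Claim I.** *For almost all $t$, the origin is interior to $K(t)$ relative to $V(t)$, and*

$$a(t)+K(t)\subset A(x(t)),\qquad\Pi_t\dot x(t)=0.$$

*Moreover, $\int_Td(p_n(t),K(t))\,dt\to0$.*

Since $\int_0^tp_n=-z_n(t)\to0$ for all $t$, almost every $\nu_t$ has barycentre $0$. Hence $0\in K(t)$. If $0$ were a relative boundary point, some linear functional would be nonnegative on $K(t)$ without vanishing identically there. Having $\nu_t$-integral zero, it would vanish on $\operatorname{supp}\nu_t$ and so on $K(t)$, a contradiction.

The integrand $\varphi(t,v)=\min\{1,d((x(t),a(t)+v),\operatorname{Gr}A)\}$ satisfies $\varphi(t,p_n(t))\le\|e_n\|_\infty$. Thus $a(t)+\operatorname{supp}\nu_t$ lies in the closed convex set $A(x(t))$ for almost all $t$. This gives the inclusion. The last assertion of the claim follows by using the integrand $d(v,K(t))\le|v|$.

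Finally, let $t\in(0,b)$ be a point at which the inclusion holds, $x$ is differentiable and $a$ is approximately continuous. On either side of $t$ there are $s_i\to t$ with $a(s_i)\in A(x(s_i))$ and $a(s_i)\to a(t)$. For $v\in K(t)$,

$$\langle a(s_i)-a(t)-v,\ x(s_i)-x(t)\rangle\ge0.$$

Dividing by $|s_i-t|$ and passing to the limit from both sides, we get $\langle v,\dot x(t)\rangle=0$. The claim is proved.

Let $r(t)$ be the largest $r\le1$ such that $\{v\in V(t):|v|\le r\}\subset K(t)$. Then $r(t)>0$ a.e. This function is measurable: for $0<r\le1$, the condition $r(t)\ge r$ says that $d(r\Pi_tv,K(t))=0$ for all rational $v$ with $|v|\le1$.

Fix $M,R,\Lambda>1$. In Claims II and III we omit the index $n$. Let $\pi_s$ be the metric projection onto $K(s)$, and define

$$\Psi_s(v)=\tfrac12\min\{|\Pi_sv|,Mh\}^2,\qquad
\beta(s,t)=\begin{cases}\pi_sp(t)&\text{if }|\Pi_sz(t)|<Mh,\\[1mm] r(s)\dfrac{\Pi_sz(t)}{|\Pi_sz(t)|}&\text{otherwise.}\end{cases}$$

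In both cases $\beta=\beta(s,t)$ belongs to $K(s)$. We also put

$$D(s,t)=d(p(t),K(s)),\qquad H(s,t)=\big(|p(t)|-(M-1)r(s)\big)^+.$$

**Claim II.** *For almost every $s$ we have, for almost all $t$,*

$$\langle p(t),F(t)\rangle-\langle\beta,e(t)\rangle\le\frac d{dt}\Psi_s(z(t))+(M+1)hD(s,t)+hH(s,t).$$

If $|\Pi_sz(t)|<Mh$, then, since $e=z+F$ and $\beta\in V(s)$, the left side equals

$$\langle p-\beta,F+\Pi_sz\rangle-\langle p,\Pi_sz\rangle.$$

The first term is at most $(M+1)hD$, and $-\langle p,\Pi_sz\rangle=\frac d{dt}\Psi_s(z)$.

If $|\Pi_sz(t)|\ge Mh$, then $\langle\beta,e\rangle\ge(M-1)hr(s)$, so the left side is at most $hH$. At such a point $\Psi_s(z(\cdot))$ takes its maximum value, so its derivative vanishes at almost all of these points. The claim is proved.

Put $\tau=Rh$ and call the intervals $[i\tau,(i+1)\tau]\subset T$, $i=0,1,\dots$, *cells*. A cell $I$ is *good* if $\int_I(|\dot x|+|\dot y|)\le\Lambda\tau$. By Lemma 1, the other cells have total length at most $C/\Lambda$, with $C$ independent of $n,M,R,\Lambda$. Set

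$$\varepsilon(s)=\min\Big\{\Lambda,\ \frac1\tau\sup_{t\in T,\,|t-s|\le\tau}|\Pi_s(x(t)-x(s))|\Big\}.$$

**Claim III.** *If $I$ is a good cell with left endpoint $t_I$, then for almost all $s,t\in I$,*

$$\langle\beta-p(t),e(t)\rangle\le\langle a(t)-a(s),e(t_I)\rangle+\tau\Big[\Lambda|a(t)-a(s)|+\Lambda D(s,t)+(1+|p(t)|)\varepsilon(s)\Big].$$

We have $a(t)+p(t)\in A(y(t))$ and, by Claim I, $a(s)+\beta\in A(x(s))$. Monotonicity gives

$$\langle\beta-p(t),e(t)\rangle\le\langle a(t)-a(s),y(t)-x(s)\rangle+\langle p(t)-\beta,x(t)-x(s)\rangle.$$

Since $I$ is good, $|y(t)-x(s)-e(t_I)|\le\Lambda\tau$ and $|x(t)-x(s)|\le\Lambda\tau$. Furthermore,

$$p(t)-\beta=(p(t)-\pi_sp(t))+(\pi_sp(t)-\beta).$$

The first summand has norm $D(s,t)$. The second lies in $V(s)$ and has norm at most $1+|p(t)|$. The claim follows.

Let $\sigma_n$ be the measure on $T\times T$ which has density $1/\tau_n$ on the squares $I\times I$, for all cells $I$, and vanishes elsewhere. Both of its marginals are dominated by Lebesgue measure. Put

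$$G_n(s,t)=(M+1+R\Lambda)D_n(s,t)+R\Lambda|a(t)-a(s)|+R(1+|p_n(t)|)\varepsilon_n(s).$$

**Claim IV.** *For fixed $M,R,\Lambda$ we have $\int G_n\,d\sigma_n\to0$.*

If $Y$ is a Banach space and $\Phi\in L^1(T,Y)$, then

$$\int\|\Phi(t)-\Phi(s)\|\,d\sigma_n\to0.\tag{8}$$

This is clear for continuous $\Phi$, and follows in general by density and the bound on the marginals. It settles the second term of $G_n$.

For the first term, fix $\rho>0$ and regard $\Phi(t)=d(\cdot,K(t))$ as a continuous function on $\{|v|\le\rho\}$. Then

$$D_n(s,t)\le d(p_n(t),K(t))+\|\Phi(t)-\Phi(s)\|_\infty+|p_n(t)|\chi_{\{|p_n(t)|>\rho\}}.$$

We apply Claim I and (8), and then let $\rho\to\infty$ using uniform integrability.

For the third term,

$$\int(1+|p_n(t)|)\varepsilon_n(s)\,d\sigma_n\le(1+\rho)\int_T\varepsilon_n+\Lambda\int_T(|p_n|-\rho)^+.$$

Here $\varepsilon_n\le\Lambda$, and $\varepsilon_n\to0$ a.e. because $\Pi_s\dot x(s)=0$. Letting $n\to\infty$ and then $\rho\to\infty$ proves the claim.

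We can now finish the proof. Add the inequalities of Claims II and III. By (6), the resulting left side is $\frac12\frac d{dt}|z_n(t)|^2$. Integrate over $t$ in a good cell $I$, and then average over $s\in I$. The term with $\Psi_s$ contributes at most $\frac12M^2h_n^2$. The term $\langle a(t)-a(s),e_n(t_I)\rangle$ contributes zero, by antisymmetry in $(s,t)$.

There are at most $b/(Rh_n)$ cells. Each interval $[0,t]$ consists of good cells and a remainder of measure at most $C/\Lambda+\tau_n$, on which we use the inequality in (6). Therefore

$$\frac{\|z_n\|_\infty^2}{2h_n}\le\frac{bM^2}{2R}+\int G_n\,d\sigma_n+\int H_n\,d\sigma_n+\sup_{|Q|\le C/\Lambda+\tau_n}\int_Q|p_n|.$$

For every $\rho>0$ we have $H_n(s,t)\le(|p_n(t)|-\rho)^++(\rho-(M-1)r(s))^+$. So Claim IV gives

$$\limsup_{n\to\infty}\frac{\|z_n\|_\infty^2}{2h_n}\le\frac{bM^2}{2R}+\int_T(\rho-(M-1)r)^++\sup_n\int_T(|p_n|-\rho)^++\sup_n\sup_{|Q|\le2C/\Lambda}\int_Q|p_n|.$$

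Let $R$, $M$, $\rho$ and $\Lambda$ tend to infinity, in this order. Since $r>0$ a.e. and $\{p_n\}$ is uniformly integrable, the right side tends to zero. ∎

## 4. Relaxation theorem

Let $Z$ be a compact metric space. The relaxed problem associated with (1) is

$$\left.\begin{aligned}&J_r(x,\lambda)=\int_0^b\int_ZL(t,x(t),u)\,\lambda(t)(du)\,dt\to\inf=m_r\\&-\dot x(t)\in A(x(t))+\int_Zf(t,x(t),u)\,\lambda(t)(du)\ \text{ a.e. on }T\\&x(0)=x_0,\quad\lambda\in\mathcal R(T,Z),\quad\lambda(t)\big(U(t,x(t))\big)=1\ \text{ a.e.}\end{aligned}\right\}\tag{9}$$

We denote by $\mathcal P$ and $\mathcal P_r$ the sets of pairs satisfying the constraints of (1) and (9). Dirac measures embed $\mathcal P$ in $\mathcal P_r$, so $m_r\le m$. We make the following assumptions.

**H(U)** The sets $U(t,x)\subset Z$ are nonempty and compact, and there is $\ell\ge0$ such that $d_H(U(t,x),U(s,y))\le\ell(|t-s|+|x-y|)$ on $T\times\mathbb R^N$.

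**H(f)** The function $f:T\times\mathbb R^N\times Z\to\mathbb R^N$ has these properties:

(i) It is measurable in $t$ and continuous in $(x,u)$.

(ii) $|f(t,x,u)|\le k_0(t)(1+|x|)$ with $k_0\in L^1(T)$.

(iii) For each ball $B\subset\mathbb R^N$ there is $k_B\in L^1(T)$ such that, for almost all $t$ and all $\delta>0$,
$$|f(t,x,u)-f(t,y,v)|\le k_B(t)\delta\quad\text{if }x,y\in B,\ |x-y|\le\delta,\ d(u,v)\le\ell\delta.$$

**H(L)** The function $L:T\times\mathbb R^N\times Z\to\mathbb R$ is measurable in $t$ and continuous in $(x,u)$, and $t\mapsto\sup_{B\times Z}|L(t,\cdot,\cdot)|$ is integrable for each ball $B$.

**H(L)$_{\rm Lip}$** Hypothesis H(L) holds and $L$ satisfies the condition in H(f)(iii).

When $U$ is constant we take $\ell=0$. Then no Lipschitz condition in the control is imposed.

By (3), H(f)(ii) and Gronwall's lemma, all $x=S(g)$ with $|g|\le k_0(1+|x|)$ take values in one closed ball $B$ centred at $0$. Every measurable $u:T\to Z$ generates a unique state. This follows from (3) and the contraction principle in a weighted supremum norm, after composing $f$ with the projection onto $B$.

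Fix $\mu\in L^1(T)$, $\mu\ge1$, which dominates $|(f,L)|$ on $B\times Z$ and the function $k_B$ of $f$. Under H(L)$_{\rm Lip}$, let it also dominate the function $k_B$ of $L$. Let $W$ be the weak closure in $L^1(T)$ of

$$\{1+|\dot x|:\ x=S(g),\ |g|\le\mu\}.$$

By Proposition 2, $W$ is uniformly integrable and weakly compact. Put $\Gamma=\sup_{w\in W}\|w\|_1$. Along any state, the set $U(t,x(t))$ has variation at most $\ell\Gamma$ in the Hausdorff metric.

**Definition.** A pair $(x,u)\in\mathcal P$ belongs to $\mathcal P_n$ if $T$ can be divided into at most $n$ intervals on which $u$ is continuous, with the variations of $u$ on these intervals adding up to at most $\ell\Gamma$. We set

$$m_n=\inf_{\mathcal P_n}J,\qquad d_n=\sup_{(x,\lambda)\in\mathcal P_r}\ \inf_{(y,u)\in\mathcal P_n}\|y-x\|_\infty.$$

For constant $U$ these are exactly the step controls with at most $n$ steps. In general, $\operatorname{Var}u\le n\operatorname{diam}Z+\ell\Gamma$.

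Given $n$, put $h=\|\mu\|_1/n$. Choose $0=t_0<\dots<t_n=b$ so that $\int_{I_j}\mu=h$, where $I_j=[t_j,t_{j+1})$ and the point $b$ is added to the last interval. Then $|I_j|\le h$. For $\phi=f$ or $\phi=L$, let $\phi_n$ be obtained by averaging $\phi$ in time over each $I_j$, and put

$$\omega_n(\phi)=\int_T\|\phi(t,\cdot,\cdot)-\phi_n(t,\cdot,\cdot)\|_{C(B\times Z)}\,dt.$$

**Remark 1.** The map $t\mapsto\phi(t,\cdot,\cdot)|_{B\times Z}$ is Bochner integrable for the supremum norm, so $\omega_n(\phi)\to0$ always. If this map has bounded variation, then $\omega_n(\phi)=O(n^{-1})$. If it is $\alpha$-Hölder, then $\omega_n(\phi)=O(n^{-\alpha})$.

We first construct controls which follow the moving constraint.

**Lemma 4.** *If hypotheses* H(A), H(U), H(f), H(L) *hold and $v_0,\dots,v_{n-1}\in Z$, then there are $(y,u)\in\mathcal P_n$ and $w\in W$ such that, for every $j$, $u(t_j)$ is a point of $U(t_j,y(t_j))$ nearest to $v_j$, and*

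$$d(u(t),u(s))\le\ell\int_s^tw\qquad(s\le t\text{ in }I_j).\tag{10}$$

**Proof.** Divide each $I_j$ into $i$ equal parts. We construct a step control $u^i$ and its state $y^i$ from left to right. At $t_j$, choose a point of $U(t_j,y^i(t_j))$ nearest to $v_j$. At any other node $s<b$, choose a point of $U(s,y^i(s))$ nearest to the preceding value of $u^i$.

Put $w^i=1+|\dot y^i|\in W$. By H(U), inequality (10) holds for $u^i,w^i$ when $s,t<b$ are nodes in $I_j$. By uniform integrability of $W$, there are $\epsilon_i\to0$ such that it holds for all $s\le t$ in $I_j$ up to the error $\epsilon_i$, and such that $d(u^i(t),U(t,y^i(t)))\le\epsilon_i$ on $T$.

By weak compactness and the Arzelà–Ascoli argument, along a subsequence $w^i\to w$ weakly, while $y^i\to y$ and $u^i\to u$ uniformly. Then $f(\cdot,y^i,u^i)\to f(\cdot,y,u)$ in $L^1$, so $y=S(f(\cdot,y,u))$ by (3). The constraint, the nearest point property and (10) pass to the limit. Finally, (10) shows that $(y,u)\in\mathcal P_n$. ∎

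**Proposition 5.** *If hypotheses* H(A), H(U), H(f), H(L) *hold, then the set of relaxed states is nonempty and compact in $C(T,\mathbb R^N)$, and problem* (9) *has a solution.*

**Proof.** Lemma 4 gives $\mathcal P_r\ne\emptyset$. Let $(x_i,\lambda_i)\in\mathcal P_r$. Since $1+|\dot x_i|\in W$, we may assume that $x_i\to x$ uniformly and $\lambda_i\to\lambda$ weakly\*. Let $\phi$ be $f$, $L$ or the function $d(u,U(t,x))$. By dominated convergence, $\phi(\cdot,x_i(\cdot),\cdot)\to\phi(\cdot,x(\cdot),\cdot)$ componentwise in $L^1(T,C(Z))$. Hence

$$\int_0^t\int_Z\phi(s,x_i(s),u)\,\lambda_i(s)(du)\,ds\to\int_0^t\int_Z\phi(s,x(s),u)\,\lambda(s)(du)\,ds$$

for each $t$, and uniformly in $t$ by equicontinuity. For $\phi=f$, this and (5) show that $(x,\lambda)$ satisfies the dynamics of (9). The distance function gives the control constraint, and $\phi=L$ gives $J_r(x_i,\lambda_i)\to J_r(x,\lambda)$. Both assertions follow. ∎

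We come to the main result.

**Theorem 6.** *If hypotheses* H(A), H(U), H(f), H(L) *hold, then there is a constant $C$ with the following property. For every $(x,\lambda)\in\mathcal P_r$ there are pairs $(y_n,u_n)\in\mathcal P_n$ and numbers $\theta_n\in[0,1]$ such that $\theta_n\to0$, $J(y_n,u_n)\to J_r(x,\lambda)$ and*

$$\|y_n-x\|_\infty\le C\Big(\frac{\theta_n}{\sqrt n}+\omega_n(f)\Big).\tag{11}$$

*If* H(L)$_{\rm Lip}$ *holds, then also*

$$|J(y_n,u_n)-J_r(x,\lambda)|\le C\Big(\frac{\theta_n}{\sqrt n}+\omega_n(f)+\omega_n(L)\Big).\tag{12}$$

**Proof.** Put $\Phi=(f,L)$ and $\Phi_n=(f_n,L_n)$. Superscripts $f$ and $L$ denote the corresponding components of a vector in $\mathbb R^{N+1}$. Let $\xi_j=x(t_j)$ and $U_j=U(t_j,\xi_j)$, and let $\pi_j:Z\to U_j$ be a Borel nearest point map. For $t\in I_j$ define

$$\psi(t)=\int_Z\Phi(t,x(t),u)\,\lambda(t)(du),\qquad\psi_n(t)=\int_Z\Phi_n(t,\xi_j,\pi_ju)\,\lambda(t)(du).$$

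Thus $x=S(\psi^f)$ and $J_r(x,\lambda)=\int_T\psi^L$.

The compact sets

$$C_j=\Big\{\int_{I_j}\big(\Phi(t,\xi_j,v)-\psi_n(t)\big)\,dt:\ v\in U_j\Big\}$$

lie in the ball of radius $2h$. Since $\Phi_n$ does not depend on $t\in I_j$, the vector $\int_{I_j}\psi_n$ is an average of the vectors $\int_{I_j}\Phi(t,\xi_j,v)\,dt$ with $v\in U_j$. Hence $0\in\operatorname{conv}C_j$. The Bárány–Grinberg theorem provides $v_j\in U_j$ such that the function

$$q_n(t)=\Phi(t,\xi_j,v_j)-\psi_n(t)\qquad(t\in I_j)$$

satisfies $|\int_0^{t_j}q_n|\le4(N+1)h$ for all $j$. As $\int_{I_j}|q_n|\le2h$, we obtain

$$\|q_n\|_w\le(4N+6)h.\tag{13}$$

Also $|q_n|\le\mu+\mu_n$, where $\mu_n$ is obtained by averaging $\mu$ over each $I_j$. Since $\mu_n\to\mu$ in $L^1$, the sequence $\{q_n\}$ is uniformly integrable. Put

$$\epsilon_n=\|S(\psi^f+q_n^f)-x\|_\infty.$$

By (5) and (13), $\epsilon_n+h\le C_0n^{-1/2}$ with $C_0$ independent of $(x,\lambda)$. By Theorem 3, $\epsilon_n+h=o(n^{-1/2})$. So the numbers $\theta_n=\sqrt n(\epsilon_n+h)/C_0$ belong to $[0,1]$ and tend to zero.

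Let $(y_n,u_n)$ and $w_n$ be given by Lemma 4 for the points $v_j$. Put

$$E_n(t)=\max_{[0,t]}|y_n-x|,\qquad\delta_j=\int_{I_j}(1+|\dot x|+w_n).$$

Then $\sum_j\delta_j\le2\Gamma$, and $\max_j\delta_j\to0$ as $n\to\infty$ by uniform integrability of $W$. For $t\in I_j$ and $u\in U(t,x(t))$, hypothesis H(U) and Lemma 4 give

$$\begin{aligned}|x(t)-\xi_j|&\le\delta_j,&d(u,\pi_ju)&\le\ell\delta_j,\\|y_n(t)-\xi_j|&\le E_n(t)+\delta_j,\qquad&d(u_n(t),v_j)&\le\ell(E_n(t)+\delta_j).\end{aligned}\tag{14}$$

Write $\Phi(\cdot,y_n,u_n)=\psi+q_n+\rho_n$, so that on $I_j$

$$\rho_n=\big[\Phi(\cdot,y_n,u_n)-\Phi(\cdot,\xi_j,v_j)\big]+[\psi_n-\psi].$$

By (14) and H(f)(iii), for almost all $t\in I_j$,

$$|\rho_n^f(t)|\le\mu(t)\big(E_n(t)+2\delta_j\big)+\|f(t,\cdot,\cdot)-f_n(t,\cdot,\cdot)\|_{C(B\times Z)}.\tag{15}$$

Since $y_n=S(\psi^f+q_n^f+\rho_n^f)$, inequality (3) yields

$$E_n(t)\le\epsilon_n+4\Gamma h+\omega_n(f)+\int_0^t\mu E_n.$$

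Gronwall's lemma gives (11).

For the cost we have, by (13),

$$|J(y_n,u_n)-J_r(x,\lambda)|\le(4N+6)h+\|\rho_n^L\|_1.$$

Under H(L)$_{\rm Lip}$, estimate (15) holds with $L$ in place of $f$, and (12) follows. Under H(L) alone, let $\Omega(t,\delta)$ be the supremum of $|L(t,\xi,u)-L(t,\xi',v)|$ over $\xi,\xi'\in B$ with $|\xi-\xi'|\le\delta$ and $d(u,v)\le\ell\delta$. By (14),

$$\|\rho_n^L\|_1\le2\int_T\Omega\big(t,E_n(b)+\max_j\delta_j\big)\,dt+\omega_n(L).$$

This tends to zero by dominated convergence. ∎

**Theorem 7.** *If hypotheses* H(A), H(U), H(f), H(L) *hold, then the relaxed states form the closure of the original states in $C(T,\mathbb R^N)$, and $m_r=m=\lim m_n$. If in addition* H(L)$_{\rm Lip}$ *holds and $\omega_n(f)+\omega_n(L)=o(n^{-1/2})$, then*

$$d_n=O(n^{-1/2}),\qquad0\le m_n-m=o(n^{-1/2}).$$

**Proof.** The assertions on states follow from Proposition 5 and (11). For the values, note that $m_r\le m\le m_n$, and apply Theorem 6 to an optimal relaxed pair. ∎

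**Remark 2.** In [13: Theorem 4], $U(t)$ is a measurable multifunction with compact values in a fixed closed ball. By Ioffe's representation theorem [9], such a multifunction has the form $U(t)=\zeta(t,Z)$, with $Z$ a compact metric space and $\zeta$ a Carathéodory map. Under the assumptions of [13: Theorem 4], the functions $f(t,x,\zeta(t,z))$ and $L(t,x,\zeta(t,z))$ satisfy H(f) and H(L) with the constant control set $Z$ and $\ell=0$. Original and relaxed controls lift to $Z$ by Filippov's implicit function lemma. So the first part of Theorem 7 contains that theorem, with no restriction on $A$ beyond maximal monotonicity. In this situation (11) counts the steps of the parameter $z$.

**Remark 3.** If $N=1$, then $\theta_n/\sqrt n$ can be replaced by $1/n$ in (11) and (12). Indeed, in the notation of Lemma 1, wherever $|z|>\|F\|_\infty$ the number $e$ has the sign of $z$, so $z\dot z=-pz\le0$. Hence $\|S(g')-S(g)\|_\infty\le2\|g'-g\|_w$, and $\epsilon_n=O(1/n)$ in the proof of Theorem 6.

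## 5. Optimality of the rates

In this section $b=2$ and $U\equiv Z$ is finite. Let $\varphi:\mathbb R^2\to[0,\infty)$ be convex, even in $x_1$ and $\frac14$-Lipschitz, with $\varphi(0)=0$. Let $g:T\times Z\to\mathbb R^2$ be Lipschitz in $t$, with $|g|\le2$. Assume that its first component depends only on $u$ and takes the values $\pm1$. We consider the subgradient system in $\mathbb R^2$

$$\dot x\in-\partial\varphi(x)+g(t,u),\qquad x(0)=0,\tag{16}$$

and the variational inequality in $\mathbb R^3$

$$(\dot x,\dot x_3)\in-N_{\operatorname{epi}\varphi}(x,x_3)+(g(t,u),-1),\qquad(x,x_3)(0)=0.\tag{17}$$

Here $x=(x_1,x_2)$, and $N_{\operatorname{epi}\varphi}$ is the normal cone to the epigraph of $\varphi$. Both systems satisfy H(A), H(U) and H(f), with $\omega_n(f)=O(1/n)$. The next lemma lets us treat them together.

**Lemma 8.** *Consider a relaxed state of* (16) *or* (17)*, and let $\bar g(t)$ be the mean of $g(t,\cdot)$ under its control. Then*

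$$\dot x(t)\in-\kappa(t)\partial\varphi(x(t))+\bar g(t)\quad\text{a.e., with }\ \tfrac13\le\kappa(t)\le2.\tag{18}$$

*If the state is generated by a step control with at most $n$ steps, then*

$$|\{t\in T:|x_1(t)|\le\delta\}|\le4n\delta\qquad(\delta>0).\tag{19}$$

**Proof.** For (16), take $\kappa=1$. For (17), the function $x_3-\varphi(x)$ is nonnegative, absolutely continuous and initially zero. Where it is positive, its derivative is at most $-1+\frac12$ a.e. So it vanishes identically.

The reaction is therefore $\kappa(\xi,-1)$ with $\kappa\ge0$ and $\xi\in\partial\varphi(x)$. Thus $\dot x=\bar g-\kappa\xi$ and $\dot x_3=\kappa-1$. From

$$|\kappa-1|=|\dot x_3|\le\tfrac14|\dot x|\le\tfrac12+\tfrac\kappa{16}$$

we get $\frac8{17}\le\kappa\le\frac85$, which proves (18).

On each step of a step control, $\dot x_1$ has constant sign and $|\dot x_1|\ge\frac12$. This gives (19). ∎

We begin with the approximation of the whole set of relaxed states.

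**Theorem 9.** *There are $\varphi$, $Z$, $g$ as above and $c>0$ such that, for both* (16) *and* (17)*, $d_n\ge cn^{-1/2}$ for all $n\ge1$.*

**Proof.** Put $\vartheta(s)=s^2$ for $|s|\le\frac12$ and $\vartheta(s)=|s|-\frac14$ otherwise. Take

$$\varphi(x)=\tfrac14\max\{|x_1|,\vartheta(x_2)\},\qquad Z=\{-1,1\}^2,\qquad g(t,u)=\big(u_1,(1-t)^+u_2\big).$$

Consider a constant relaxed control with mean $(0,v)$, where $0\le v\le1$. Since $\xi_1x_1\ge0$ for $\xi\in\partial\varphi(x)$, (18) gives $x_1\equiv0$. Consequently,

$$\dot x_2=-\tfrac\kappa4\vartheta'(x_2)+(1-t)^+v.$$

As $\vartheta'(s)/s$ is bounded, this can be read as a linear equation for $x_2$ with a bounded coefficient. Hence $x_2(1)=0$ for $v=0$ and $x_2(1)>0$ for $v=1$. By (3), $x_2(1)$ is continuous in $v$. So there is $\zeta_0\in(0,\frac14]$ such that every $\zeta\in(0,\zeta_0]$ equals $x_2(1)$ for one of these relaxed states. On $[1,2]$ this state satisfies $\dot x_2=-\frac\kappa2x_2$. Therefore $0<x_2\le\zeta$ there, and $x_2(2)\le e^{-1/6}\zeta\le\frac67\zeta$.

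Suppose that a state $y$, generated by a control with at most $n$ steps, is within distance $\zeta/20$ of this state. Then $|y_2|\le2\zeta$ on $[1,2]$, and

$$y_2(1)-y_2(2)\ge\frac\zeta7-\frac\zeta{10}>\frac\zeta{24}.$$

On $[1,2]$, (18) gives $\dot y_2=0$ a.e. where $|y_1|>4\zeta^2$, and $|\dot y_2|\le2\zeta$ a.e. elsewhere. By (19),

$$y_2(1)-y_2(2)\le32n\zeta^3.$$

The two inequalities are incompatible if $n\zeta^2\le\frac1{768}$. Taking $\zeta=\min\{\zeta_0,\frac1{28}\}\,n^{-1/2}$, we conclude that $d_n\ge\zeta/20$. ∎

The relaxed state in this proof depends on $n$, as it must by Theorem 6. For the optimal value we have the following lower bound.

**Theorem 10.** *If $\{\varepsilon_n\}$ is a nonincreasing positive sequence with $\sum\varepsilon_n^2<\infty$, then there are $\varphi$ as above and $C>0$ such that, with*

$$Z=\{-1,1\},\qquad g(t,u)=(u,0),\qquad L=C|x_2|,$$

*both* (16) *and* (17) *satisfy $m_n-m\ge\varepsilon_n$ for all $n$. Consequently, for every positive sequence $\eta_n\to0$ there are such problems with $m_n-m\ge\eta_nn^{-1/2}$ for infinitely many $n$.*

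**Proof.** Put $\alpha_k=c\,\varepsilon_{2^k}$ for $k\ge0$. Cauchy condensation gives $\sum2^k\alpha_k^2<\infty$, and then $\sum\alpha_k<\infty$ by the Cauchy–Schwarz inequality. Choose $c>0$ so that $\sum(2^k\alpha_k^2+\alpha_k)\le\frac14$. The function

$$\varphi(x)=\sum_{k\ge0}\alpha_k\big(2^k\alpha_k|x_1|-x_2\big)^+$$

has the required properties. Put $C=16/c$. The relaxed control $\frac12(\delta_{-1}+\delta_1)$ generates the zero state, so $m=m_r=0$ by Theorem 7.

Let $x$ be generated by a control with at most $n$ steps, and let $2^k\le n<2^{k+1}$. Every term of $\varphi$ is nonincreasing in $x_2$. Hence $x_2(\cdot)$ is nondecreasing, by (18). By (19), the set

$$Q=\Big\{t\in[0,1]:|x_1(t)|>\frac1{8n}\Big\}$$

has measure at least $\frac12$. On $Q$ we have $2^k\alpha_k|x_1|>\alpha_k/16$.

Suppose that $x_2(1)\le\alpha_k/16$. Then the $k$-th term of $\varphi$ is positive at $x(t)$ for all $t\in Q$. So $\xi_2\le-\alpha_k$ for every $\xi\in\partial\varphi(x(t))$, and $\dot x_2\ge\alpha_k/3$ a.e. on $Q$. This gives $x_2(1)\ge\alpha_k/6$, a contradiction. Therefore $x_2>\alpha_k/16$ on $[1,2]$, and the cost is at least $\varepsilon_{2^k}\ge\varepsilon_n$.

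For the last assertion, choose $n_1<n_2<\dots$ with $\sum_i\eta_{n_i}^2<\infty$, and put

$$\varepsilon_n^2=\sum_{i:\,n_i\ge n}\frac{\eta_{n_i}^2}{n_i}.$$

This sequence is positive and nonincreasing. Moreover, $\sum_n\varepsilon_n^2=\sum_i\eta_{n_i}^2<\infty$ and $\varepsilon_{n_i}\ge\eta_{n_i}n_i^{-1/2}$. ∎

**Remark 4.** For example, one autonomous problem has $m_n-m\ge n^{-1/2}/\log(n+1)$ for all $n$. By Remark 3, dimension two is the smallest in which the lower bounds of Theorems 9 and 10 can occur for Lipschitz data. We do not know the optimal rate for variational inequalities in the plane, nor whether $\sum_n(m_n-m)^2$ is finite for all autonomous problems satisfying H(A), H(U), H(f) and H(L)$_{\rm Lip}$.
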